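# Three Showings per Trajectory Suffice for Linear Feedback Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Transitivity allows reinforcement learning from human feedback (RLHF) to infer many preference labels from a few comparisons. However, existing methods whose feedback efficiency grows with the budget show some trajectory to the human an unbounded number of times. We ask how much efficiency remains when no trajectory may be shown more than $\Delta$ times, and find a threshold at three. For $\Delta=2$, every method has efficiency at most $6$. For $\Delta=3$, we construct a method, HubRank, whose $N$ queries determine $\Omega(N^2)$ pairs in expectation. This is the largest possible order even without a limit. The construction needs adaptivity, random sampling, and comparisons between two previously shown trajectories: without any one of them, efficiency is bounded for every fixed $\Delta$. We also prove that determining all but an $\varepsilon$ fraction of the pairs in a large replay buffer takes $(2+o(1))\log_2(1/\varepsilon)$ showings per trajectory, however large the buffer is.

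## 1 Introduction

Human comparisons are the expensive part of RLHF, so each answer should yield as many labels as possible. Hwang *et al.* [1] measure this by *feedback efficiency*, the number of labeled pairs per query after augmentation by transitivity. Their framework, SeqRank, compares a previously shown *defender* with a fresh *challenger*. Sequential pairwise comparison shows each trajectory at most twice. Root pairwise comparison is more efficient, but keeps showing the current favorite. They identify a trade-off between efficiency and the dependency that such reuse creates.

Unlimited reuse makes high efficiency easy. Comparing $N$ challengers with one fixed defender labels $N+N(N-1)/6$ pairs on average, although every query then involves the same trajectory. This suggests a question: *how efficient can a method be if the human sees each trajectory only a bounded number of times?*

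One might expect bounded efficiency. In a comparison graph of bounded degree, most inferences would have to follow long chains of preferences, and a prescribed path of $\ell$ comparisons is monotone with probability only $2/(\ell+1)!$. We show that this expectation is correct for two showings and false for three.

The key idea is to manufacture trajectories whose reward quantiles are known very accurately, but which have been shown only twice. Their accuracy comes from comparisons made with other trajectories. We then connect such trajectories in two binary trees whose paths are likely to be monotone. Only the few nodes near the roots need high accuracy, so the total cost is linear in the number of leaves.

Our contributions are the following:

- We prove that the optimal feedback efficiency of $N$ queries is $\Theta(1)$ with two showings per trajectory and $\Theta(N)$ with three.
- We show that no defender selection rule has unbounded efficiency under a fixed limit. We also find the exact limiting optimum of non-adaptive methods, which corrects the efficiency of sequential pairwise comparison to $2(e-2)$.
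- We determine the number of showings needed to label a $1-\varepsilon$ fraction of all pairs, up to an additive $\mathcal O(\ln\ln(1/\varepsilon))$ term.

## 2 Related Work

**Feedback Efficiency in RLHF.** Both SeqRank rules have constant efficiency [1]. Choi *et al.* [2] improve on them with LiRE, which sorts trajectories by binary insertion. In terms of the budget, its efficiency is $\Theta(N/\ln^2N)$, and a trajectory is shown $\Theta(\ln N)$ times on average. HubRank improves both orders simultaneously.

**Comparisons per Element.** Afshani *et al.* [3] introduce *fragile complexity*, the largest number of comparisons involving one element. This is the resource that we limit, and theirs is the closest earlier work. They study exact problems, for which this quantity diverges. Finding the minimum of $n$ elements has deterministic fragile complexity $\lceil\log_2n\rceil$, and requires $\Omega(\ln n/\ln\ln n)$ even with randomization. The networks of Ajtai *et al.* [4] sort with $\mathcal O(\ln n)$ comparisons per element. Alon and Azar [5] study the task of deducing all but $o(n^2)$ relations, which takes $\Omega(n\ln n)$ comparisons in one round in the worst case. To our knowledge, a per-element bound independent of $n$ was not known for deducing any positive fraction of the relations.

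**Techniques.** Assembling a large order from separately produced small ones recalls the factories of Schönhage *et al.* [6]. Our negative results use first-moment counts of increasing paths, as in accessibility percolation [7], the interval adversary of Brodal *et al.* [8], and the standard entropy bound for comparison trees. McDiarmid *et al.* [9] study the related connection between comparable pairs and linear extensions.

## 3 Inferring Preferences under an Exposure Limit

We adopt the uniformness, completeness, and transitivity assumptions of [1]. Thus the human answers according to a total order, and sampled segments arrive in uniformly random order. Equivalently, the segments have independent uniform *values* in $[0,1]$, which represent their reward quantiles. We identify a segment with its value.

A method sees only the answers to its queries. It may be adaptive and randomized. A segment is *fresh* if it has not appeared in a query.

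***Definition* 1.** *A pair is **determined** if its order follows from the answers by transitivity. If $S_N$ pairs are determined after $N$ queries, the **feedback efficiency** is $\eta_N=\mathbb E[S_N]/N$.*

***Definition* 2.** *The **exposure** of a segment is the number of queries containing it. A method has exposure $\Delta$ if, on every run, every segment has exposure at most $\Delta$.*

In Sections 4.1 and 4.2, the buffer holds at least $2N$ segments. The *cost* of a construction is the expected number of segments it uses, including discarded ones. Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 4 HubRank

We first present the method and its efficiency. We then explain why simpler methods cannot match it, and extend it to the whole buffer. Complete proofs follow in the supplementary material.

### 4.1 Feedback Efficiency with Three Showings

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for every $N\ge1$, some method of exposure $3$ has $\eta_N\ge c_0N$.*

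Every method satisfies $\eta_N\le(N+1)/2$, since a connected graph with $r$ edges has at most $r+1$ vertices. Hence the order in Theorem 1 is optimal.

**Probes.** A *$(\mu,\delta)$-probe* is a segment $X$ of exposure at most $2$ whose value has a log-concave density and satisfies $\mathbb E(X-\mu)^2\le\delta^2$. It serves as a reference point that can be used once more.

***Lemma* 1.** *For every $\mu\in[0,1]$ and $\delta\in(0,1]$, a method of exposure $3$ produces a $(\mu,\delta)$-probe at cost at most $\exp(C\ln^2(2/\delta))$.*

To halve the error, we form a chain of fresh segments and test every member except one against less accurate references. If all answers come out as prescribed, the untested member is tightly confined. It has been compared only with its two neighbors.

**Hubs.** A *hub* consists of two binary trees joined at their roots. Its *ports* are segments at the leaves that still have one showing available.

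***Lemma* 2.** *Let $J\subseteq[0,1]$ be an interval of length $w>0$, and let $k\ge1$. At cost at most $2^k\exp(C\ln^2(2/w))$, a method of exposure $3$ produces distinct lower ports $x_1,\dots,x_{2^k}$ and upper ports $y_1,\dots,y_{2^k}$, each of exposure $2$. For each $i,j$, with probability at least $1-w$, both $x_i$ and $y_j$ lie in $J$ and the relation $x_i<y_j$ is determined.*

HubRank builds one hub with $w=1/2$ and $2^k$ proportional to $N$. Table 1 compares it with earlier methods.

| Method | Exposure | Efficiency as $N\to\infty$ |
|---|---|---|
| Pairwise | $1$ | $1$ |
| Sequential pairwise [1] | $2$ | $2(e-2)$ |
| Root pairwise [1] | up to $N$ | $2$ |
| LiRE [2] | $\Omega(\ln N)$ | $\Theta(N/\ln^2N)$ |
| Fixed defender | $N$ | $\Theta(N)$ |
| **HubRank** | $\mathbf 3$ | $\Theta(N)$ |

Table 1: **Exposure and feedback efficiency** under a budget of $N$ queries.

### 4.2 Limits of Simpler Methods

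**Theorem 2.** *Consider a method of exposure $\Delta\ge2$.*

*(a) If $\Delta=2$, then $\eta_N\le6$.*

*(b) If the queries do not depend on the answers, then*
$$\eta_N\le 2(e^{\Delta-1}-\Delta)/(\Delta-1)^2.$$
*Such methods can approach this bound as $N\to\infty$.*

*(c) If every query contains a fresh segment, then $\eta_N\le2e^\Delta$.*

*(d) If the method is deterministic, including its choice of segments, then some preference order gives $S_N/N\le\Delta^{2^\Delta}$.*

Part (c) covers every defender selection rule in the SeqRank framework. Such a rule can only attach leaves to its comparison graph. HubRank gains its advantage by joining components that it has already tested.

For sequential pairwise comparison, the count behind part (b) is exact:
$$\mathbb E[S_N]=\sum_{\ell=1}^N\frac{2(N+1-\ell)}{(\ell+1)!},\qquad \eta_N\to2(e-2)\approx1.437.$$
This rule is therefore asymptotically optimal among non-adaptive methods of exposure $2$. The value $1/(e-2)\approx1.392$ in [1, Theorem 1] is an underestimate. For four segments, the recurrence used there gives $67/18$, whereas the average over the $24$ orders is $15/4$.

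### 4.3 Extension to the Whole Buffer

HubRank discards most of the segments it samples. We now ask for almost all pairs of a given buffer. Let $\Delta^*(n,\varepsilon)$ be the least exposure that suffices to determine at least $(1-\varepsilon)\binom n2$ pairs in expectation, using only the $n$ segments in the buffer.

**Theorem 3.** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1/4$ and $n\ge\exp(C\ln^2(1/\varepsilon))$,*
$$2\log_2(1/\varepsilon)-4\le\Delta^*(n,\varepsilon)\le2\log_2(1/\varepsilon)+C\ln\ln(1/\varepsilon).$$

The proof also shows that any method needs a budget of at least $n(\log_2(1/\varepsilon)-2)$ queries. Since exposure $\Delta$ permits only $n\Delta/2$ queries, the same construction is optimal to first order in both exposure and total feedback.

The factor two reflects the two roles of a segment. It first spends about $\log_2(1/\varepsilon)$ showings on its own binary search. It then spends about as many as a reference for other searches. These searches give estimates of the values, and hubs turn the estimates into determined pairs with a constant number of further showings.

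## 5 Conclusion

High feedback efficiency does not require heavy reuse of any trajectory. The optimal efficiency jumps from constant to linear between two and three showings. Moreover, $(2+o(1))\log_2(1/\varepsilon)$ showings are necessary and sufficient to label all but an $\varepsilon$ fraction of the pairs in a large buffer.

**Limitations.** Our constant $c_0$ is extremely small, so HubRank establishes what is possible and is not a practical labeling protocol. The analysis assumes noiseless, transitive answers. It counts inferred labels, which remain statistically dependent, and makes no claim about the accuracy of a reward model trained on them.

# Supplementary Material

## A Proofs for Three Showings

Several constructions repeat an attempt until it is accepted. Every attempt uses new segments and new probes, so separate runs are independent. By Wald's identity, the total cost is the cost of one attempt divided by its acceptance probability.

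We also use the following consequence of Prékopa's theorem [10]. If $f$ is log-concave on $[0,1]$, then so are $v\mapsto\int_0^vf$ and $v\mapsto\int_v^1f$.

### A.1 Proof of Lemma 1

It suffices to treat $\delta=2^{-t}$. A fresh segment is a $(\mu,1)$-probe for every $\mu$, at cost $\kappa_0=1$. Suppose that probes of accuracy $\delta=2^{-t}$ are available at every location, at cost at most $\kappa_t$.

Move the target $\mu$ by at most $\delta/4$ so that $\mu\in[\delta/4,1-\delta/4]$. We construct a probe of accuracy $\delta/4$ for the moved target. It then has accuracy $\delta/2$ for the original one.

**Step 1: a nearly flat reference.** Put $s_-=\max(0,\mu-9\delta)$ and $s_+=\min(1,\mu+9\delta)$. Let $a$ and $b$ be probes of accuracy $\delta$ at $s_-$ and $s_+$. If $s_-=0$, use the constant $a=0$ instead and omit its query. Likewise, use $b=1$ if $s_+=1$.

Compare a fresh segment $Y$ with $a$ and $b$, and accept if $a<Y<b$. The accepted segment has exposure at most $2$ and density $g/Z$, where
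$$g(v)=\Pr(a<v)\Pr(b>v),\qquad Z=\int_0^1g\le1.$$
The function $g$ is continuous on $(0,1)$ and log-concave. Hence the following functions are log-concave as well:
$$G(v)=\int_0^vg,\qquad A(v)=\int_0^vG,\qquad B(v)=\int_v^1\!\!\int_u^1g(s)\,ds\,du.$$

Let $W=[\mu-\delta/8,\mu+\delta/8]$. For $v\in W$, write $y=v-s_-$, so that $\delta/8\le y\le10\delta$. Either $a=s_-$ identically or $y\ge8\delta$. In both cases, $\|a-s_-\|_2\le y/8$. Similarly, either $b=1$ or $s_+-v\ge8\delta$, so Chebyshev's inequality gives $\Pr(b>v)\ge63/64$. Therefore
$$G(v)\ge\Pr(b>v)\,\mathbb E(v-a)_+\ge0.86y,\qquad A(v)\le\tfrac12\mathbb E(v-a)^2\le0.64y^2.$$
Since $g\le1$, it follows that on $W$,
$$(\ln A)''=\frac{gA-G^2}{A^2}\le-\frac{0.86^2-0.64}{0.64^2y^2}\le-\frac1{500\delta^2}.\tag{1}$$

We also have $A\ge G^2/2$, because $A'=G\ge gG$. In particular, $A\ge\delta^2/200$ on $W$. At $v=\mu$ we have $y\ge\delta/4$, so $Z\ge G(\mu)\ge\delta/5$. At the same point, $p:=\delta(\ln A)'(\mu)=\delta G(\mu)/A(\mu)$ satisfies
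$$\frac18\le\frac{0.86\delta}{0.64y}\le p\le\frac{2\delta}{G(\mu)}\le10.\tag{2}$$
By reflection, $B$ satisfies (1) and $B\ge\delta^2/200$ on $W$, and $q:=-\delta(\ln B)'(\mu)$ lies in $[1/8,10]$.

**Step 2: sharpening.** Set $K=10^6$, $j=\lceil K/p\rceil$, and $l=\lceil K/q\rceil$. These integers lie in $[K/10,8K]$. They depend only on $\mu$ and $\delta$, so choosing them requires no feedback.

Draw fresh segments $x_{-j},\dots,x_l$ and compare consecutive ones. For each $i\ne0$, compare $x_i$ with its own output $Y_i$ of Step 1. Accept if
$$x_{-j}<\dots<x_l,\qquad Y_i<x_i\ \ (i<0),\qquad x_i<Y_i\ \ (i>0).$$
Output $X=x_0$. It has exposure $2$, and all other segments have exposure at most $3$.

Given $x_0=v$, the acceptance probability is
$$\frac{(A(v)/Z)^j}{j!}\cdot\frac{(B(v)/Z)^l}{l!}.\tag{3}$$
Thus $X$ has density proportional to $e^\varphi$, where $\varphi=j\ln A+l\ln B$ is concave. We have $|\delta\varphi'(\mu)|=|jp-lq|\le10$. By (1), $\varphi''\le-400/\delta^2$ on $W$. Consequently,
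$$\varphi'(\mu-\delta/8)\ge40/\delta,\qquad\varphi'(\mu+\delta/8)\le-40/\delta.$$
Concavity now gives $\Pr(|X-\mu|>\delta/8+s)\le e^{-40s/\delta}$ for all $s\ge0$. Hence
$$\|X-\mu\|_2\le\delta/8+\sqrt2\,\delta/40<\delta/4.$$

**Cost.** Step 1 costs at most $5(1+2\kappa_t)/\delta$. An attempt at Step 2 uses at most $16K$ outputs of Step 1 and $16K+1$ further segments. Integrating (3) over $W$ shows that it is accepted with probability at least
$$(\delta/4)(\delta^2/200)^{16K}/((8K)!)^2.$$
We may therefore take $\kappa_{t+1}=2^{C(t+1)}\kappa_t$, which gives $\ln\kappa_t=\mathcal O(t^2)$. ∎

### A.2 Proof of Lemma 2

**Forks.** Let $I\subseteq[0,1]$ be an interval of length $\lambda$. Take probes $a,b$ of accuracy $\lambda^3/2000$ at its lower and upper trisection points. Draw fresh segments $z_1,z_2,z_3$, make the four consecutive comparisons, and accept if
$$a<z_1<z_2<z_3<b.$$
We call the accepted triple a *fork for $I$*. Each of its members has exposure $2$.

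Let $E$ be the event that both probes are within $\lambda/9$ of their targets. Chebyshev's inequality gives $\Pr(E^c)\le162\lambda^4/2000^2$. On $E$, we have $(a,b)\subset I$ and $b-a\ge\lambda/9$. The acceptance probability is therefore at least $\frac12(\lambda/9)^3/6=\lambda^3/8748$. Dividing these two bounds gives
$$\Pr(\text{the accepted fork is not contained in }I)\le\lambda.\tag{4}$$
By Lemma 1, a fork costs at most $\exp(C\ln^2(2/\lambda))$.

**Assembly.** Let $\mu$ be the midpoint of $J$. For $1\le h\le k$, build $2^{k-h}$ forks for the interval
$$I_h=\Big(\mu+\frac{w}{2(h+1)},\ \mu+\frac w{2h}\Big).$$
Use them as the nodes at height $h$ of a complete binary tree. Call the least member of a fork its *entry* and the other two its *exits*. Compare the two exits of each non-leaf fork with the entries of its two children, one each. The $2^k$ exits at height $1$ are the upper ports.

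Build the mirror image of this tree below $\mu$, with the greatest member of each fork as its entry. This gives the lower ports. Finally, compare the entries of the two roots. Every fork member receives at most one new query, and the ports receive none.

Fix a lower port and an upper port. The path between them passes through one fork for each of $2k$ disjoint subintervals of $J$, in increasing order of the intervals. If all these forks lie in their intervals, every comparison along the path is increasing. By (4), this fails with probability at most the total length of the intervals, which is at most $w$.

Since $|I_h|=w/(2h(h+1))$, the total cost is at most
$$2\sum_{h=1}^k2^{k-h}e^{C\ln^2(4h(h+1)/w)}\le2^{k+1}e^{2C\ln^2(2/w)}\sum_{h\ge1}2^{-h}e^{2C\ln^2(2h(h+1))}.$$
The last series converges. ∎

### A.3 Proof of Theorem 1

Apply Lemma 2 with $w=1/2$. A method of exposure $3$ makes at most $3/2$ queries per segment. The expected number of queries is thus at most $C_02^k$ for an absolute constant $C_0\ge1$.

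If $N\ge8C_0$, take the largest $k$ with $4C_02^k\le N$. Run the construction for at most $N$ queries, and spend any remaining queries on fresh pairs. By Markov's inequality, the construction finishes with probability at least $3/4$. Each of the $4^k$ pairs of opposite ports is then determined with probability at least $1/2-1/4$. Hence
$$\mathbb E[S_N]\ge4^k/4\ge N^2/(256C_0^2).$$
For $N<8C_0$, disjoint pairs give $\eta_N=1\ge N/(8C_0)$. ∎

## B Proof of Theorem 2

**Part (a).** We may omit queries about pairs that are already determined. Call a determined pair *extreme* if, at the end of the run, its lower member has lost two queries or its upper member has won two.

The comparison graph has maximum degree $2$, so its maximal monotone paths are edge-disjoint. An extreme pair lies on such a path and contains one of its ends. A path with $r$ edges has at most $2r$ such pairs, so there are at most $2N$ extreme pairs.

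Now condition on the history before a query $\{x,y\}$. Suppose that $k$ segments are known to be below $x$, and $l$ are known to be above $y$. The answer $x<y$ determines at most $(k+1)(l+1)$ new pairs. If $x$ is not fresh and $k=0$, this answer is its second loss, and all new pairs are extreme. The same conclusion holds if $y$ is not fresh and $l=0$.

In the remaining cases, put $k'=\max(k,1)$ and $l'=\max(l,1)$. The descending path from $x$ and the ascending path from $y$ are disjoint, since $\{x,y\}$ is undetermined. Given the history, the values are uniform subject to the observed inequalities.

Condition further on all values except the top $k'$ on the first path and the bottom $l'$ on the second. These segments have no comparisons outside their paths. Thus $x$ is the maximum of $k'$ independent uniform variables on some interval $(\alpha,1)$. Independently, $y$ is the minimum of $l'$ such variables on some interval $(0,\beta)$. It follows that $\Pr(x<y)\le\binom{k'+l'}{k'}^{-1}$.

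Induction on $k'\ge1$ gives $(k'+1)(l'+1)\le2\binom{k'+l'}{k'}$. Each of the two possible answers therefore contributes at most $2$ non-extreme pairs in expectation. Altogether, $\mathbb E[S_N]\le2N+4N$.

**Part (b).** Condition on the comparison graph. It has at most $2N(\Delta-1)^{\ell-1}$ paths with $\ell$ edges, counting the two directions separately. Each is increasing with probability $1/(\ell+1)!$. Summing over $\ell\ge1$ gives the bound.

There are $\Delta$-regular graphs of arbitrarily large girth [11]. In such a graph, the path count is exact for $\ell$ less than half the girth, and these short paths have distinct ordered pairs of ends. Disjoint copies of such graphs therefore approach the bound.

**Part (c).** Generate the values on an infinite collection of rooted trees in which every vertex has $\Delta$ children. A fresh segment compared with an old one receives the value of the next unused child of that segment. Two fresh segments receive the values of a new root and its first child. This reproduces the law of the run.

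For a vertex $v$, let $T_v$ count the increasing paths of the full forest whose vertex nearest the root is $v$. Then
$$\mathbb E[T_v]\le\sum_{i,j\ge0}\frac{\Delta^{i+j}}{(i+j+1)!}=e^\Delta.$$
The variable $T_v$ depends only on the subtree rooted at $v$. The decision to draw $v$ is made before any value in this subtree is used, so it is independent of $T_v$. At most $2N$ vertices are drawn, and $S_N\le\sum_{v\text{ drawn}}T_v$. Taking expectations proves the claim.

**Part (d).** We use the adversary of [8]. Each segment holds an open dyadic interval, initially $(0,1)$. If two queried segments hold the same interval, give them opposite halves. If one interval strictly contains the other, replace the larger by its half that avoids the smaller. The intervals are now disjoint, and the adversary answers according to their order. Any distinct values in the final intervals are consistent with all answers.

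Every final interval has length at least $2^{-\Delta}$. An increasing path therefore has at most $2^\Delta$ vertices, and
$$S_N\le N\sum_{i=0}^{2^\Delta-2}(\Delta-1)^i\le N\Delta^{2^\Delta}.\qquad∎$$

## C Proof of Theorem 3

### C.1 Lower Bound

Suppose that a method makes at most $N$ queries and leaves at most an $\varepsilon$ fraction of the pairs undetermined in expectation. Let $\Lambda$ be the number of total orders consistent with its answers. Given the internal randomness, the answers have entropy at most $N$ bits. Hence $\mathbb E\log_2\Lambda\ge\log_2n!-N$.

Insert the segments into a consistent order one at a time, following an independent random permutation. If the next segment forms undetermined pairs with $d$ earlier segments, it has at most $d+1$ admissible positions. After $t$ insertions, $\mathbb E d\le\varepsilon t$. For $n\ge1/\varepsilon$, Jensen's inequality gives
$$\mathbb E\log_2\Lambda\le\log_2\prod_{t=0}^{n-1}(1+\varepsilon t)\le\log_2\Big(\varepsilon^n\,n!\binom{2n-1}{n}\Big)\le\log_2\big((4\varepsilon)^nn!\big).$$
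Thus $N\ge n(\log_2(1/\varepsilon)-2)$. A method of exposure $\Delta$ makes at most $n\Delta/2$ queries, which proves the lower bound.

### C.2 Sorting One Block with Another

Let $L$ be a sufficiently large integer. Put $Q=2^L$ and $m_i=L^5+iL^4$ for $0\le i\le L$. A *block of type $i$* consists of $Qm_i$ segments.

Consider a sorted block $p_1<\dots<p_{Qm}$ with $m=m_i$, and set $p_0=0$ and $p_{(Q+1)m}=1$. Its *groups* are $\{p_{(c-1)m+1},\dots,p_{cm}\}$ for $1\le c\le Q$. Its *cells* are $[p_{cm},p_{(c+1)m})$ for $0\le c\le Q$. The block is *regular* if every cell has length at most $(1+1/L)/Q$.

For independent uniform values, a cell consists of at most $m$ spacings. Spacings are exchangeable, so a Chernoff bound gives
$$\Pr(\text{irregular})\le(Q+1)\Pr\big(\mathrm{Bin}(Qm,\tfrac{1+1/L}{Q})<m\big)\le(Q+1)e^{-L^3/4}.\tag{5}$$

***Lemma* 3.** *Given a regular block of type $i<L$, listed in increasing order, a method sorts a fresh block of type $i+1$ with probability $1-e^{-\Omega(L^3)}$. On success, it assigns to each new segment an old segment within distance $2/Q$. On every input, it shows each old segment at most $L+7$ times and each new segment at most $L+\mathcal O(\ln L)$ times.*

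*Proof.* For each new segment $x$, choose $r$ independently and uniformly from $\{0,\dots,Q-1\}$. Start with the bracket $(u,v)=(-r,2Q-r)$. Repeat the following $L+1$ times, with $c=(u+v)/2$:

- If $c\le0$, set $u=c$. If $c>Q$, set $v=c$.
- Otherwise, compare $x$ with a member of group $c$ that this procedure has used least. Set $u=c$ if $x$ wins and $v=c$ if it loses.

Abort before any old segment would be shown more than $L+7$ times. Throughout the search, $x$ lies in one of the cells $u-1,\dots,v-1$.

Fix a group $c$, and write $c+r$ as an odd multiple of $2^h$. Each value $h<L$ has probability $2^{-h-1}$, and $h=L$ has probability $1/Q$. The search can consult group $c$ only from the bracket $(c-2^h,c+2^h)$. This requires $x$ to lie in one of $2^{h+1}+1$ specified cells. That necessary condition depends only on $(x,r)$, and its probability is at most
$$\sum_{h<L}2^{-h-1}(2^{h+1}+1)\frac{1+1/L}{Q}+\frac1Q\le\frac{L+4}{Q}.$$
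There are at most $(1+1/L)Qm$ new segments. The load of the group is therefore dominated by a binomial variable of mean at most $(L+6)m$. It exceeds $(L+7)m$ with probability at most $e^{-m/(3(L+6))}$.

Put $x$ in *bin* $c$ if its final bracket is $(c,c+1)$. Then $0\le c\le Q$, and $x$ lies in cell $c-1$ or $c$. Assign to it the segment $p_{\max(c,1)m}$, which is within distance $2/Q$.

Bins whose indices differ by at least two are correctly ordered. Two adjacent bins lie in three cells, which contain at most $4m$ new segments in expectation. They contain at most $5m$ except with probability $e^{-\Omega(m)}$, and we abort otherwise. Sort the union of each two adjacent bins by a network of depth $\mathcal O(\ln m)$ [4]. This sorts the block with $\mathcal O(\ln L)$ further showings per segment. A union bound over the groups and bins completes the proof. ∎

### C.3 Estimating the Values in a Batch

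Let $D=C_1L^2$, where the integer constant $C_1$ is fixed in Section C.4. Put $R=\lfloor Q/(12LD)\rfloor$.

Start with $s=Qm_0$ probes of accuracy $Q^{-3}$ at the locations $1/s,2/s,\dots,1$. We call them *seeds* and use their target locations as their *estimates*. By Chebyshev's inequality, all have error less than $1/(2s)$ except with probability $4s^3Q^{-6}\le1/Q$. In that case they form a regular block of type $0$, listed in increasing order.

Apply Lemma 3 successively $L$ times to reach a block of type $L$. Since $m_L=2m_0$, splitting this block by sampling index gives two sorted blocks of type $0$. Continue from both, for $D$ rounds in total. Each new segment inherits the estimate of its assigned old segment.

The non-seed segments form a *batch*. Its size $M$ is deterministic and satisfies $2^D\le M\le2^{D+1}QL^6$.

Every non-seed block consists of independent uniform values, and there are $e^{\mathcal O(L^2)}$ blocks. If the seeds are accurate, then by (5) and Lemma 3, all blocks are regular and all applications succeed except with probability $e^{-\Omega(L^3)}$. An estimate is inherited at most $LD$ times, so its error is then at most $3LD/Q\le1/(4R)$.

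For $1\le c\le R$, let *class* $c$ consist of the batch members with estimates in $((c-1)/R,c/R]$. When the error bound holds, the class contains every member with value in $((c-\frac34)/R,(c-\frac14)/R)$, and
$$\text{all values in class }c\text{ lie in }\big[(c-\tfrac54)/R,\ (c+\tfrac14)/R\big].\tag{6}$$
Chernoff bounds for these fixed intervals show that all class sizes lie in $[M/(3R),2M/R]$, except with further probability $2Re^{-\Omega(M/R)}$.

Call the batch *good* if all the events above hold. For large $L$, this has probability at least $1-2/Q$. The method abandons a batch if an application of Lemma 3 aborts or a class size is out of range.

### C.4 Turning Estimates into Determined Pairs

Assume $n\ge QM$, and form $T=\lfloor(1-1/Q)n/M\rfloor$ batches. The remaining segments, numbering between $n/Q$ and $2n/Q$, are a reserve for seeds and hubs. We first analyze the method with an unlimited reserve.

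**Trees within a batch.** Let $H=\lceil\log_{16}M\rceil=\mathcal O(L^2)$. For each class $c\le R-2H-1$, build an *upward tree* with the members of class $c$ at level $0$. For $1\le h\le H$, level $h$ consists of $\lceil2M/(16^hR)\rceil$ members of class $c+2h$. Level $H$ is a single root. Give every other node a parent on the next level, with at most $16$ children per parent, and compare it with that parent.

Each class supplies at most $2M/(15R)+H\le M/(3R)$ nodes on positive levels, so these nodes can be chosen distinct. By (6), classes two apart are correctly ordered. In a good batch, every member of class $c$ is therefore determined to be below its root, which lies in class $c+2H$.

Symmetrically, for $c\ge2H+2$, build a *downward tree* rooted in class $c-2H$.

**Hubs between batches.** For $1\le i\le R$, build a hub on the interval of length $R^{-2}$ centered at $(i-\frac12)/R$. Choose its size so that $T<2^k\le2T$. Make the following comparisons, using each port at most once:

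- Compare each upward root in class $i-1$ with a lower port of hub $i$.
- Compare each downward root in class $i+1$ with an upper port of hub $i$.
- For $i<R$, compare one upper port of hub $i$ with one lower port of hub $i+1$.

By (6), the interval of hub $i$ lies above class $i-1$ and below class $i+1$ of every good batch.

Let $x$ and $y$ belong to good batches, with $y-x>(4H+4)/R$. By (6), their classes $c$ and $c'$ satisfy $c'-c\ge4H+2$. Follow the upward tree from $x$, pass through hubs $c+2H+1,\dots,c'-2H-1$, and follow the downward tree to $y$. This route uses one lower and one upper port of each hub, chosen independently of the construction of the hubs. By Lemma 2, it determines $x<y$ except with probability at most $R\cdot R^{-2}$.

**Size of the reserve.** Since $R\le Q$, Lemmas 1 and 2 bound the total cost of seeds and hubs by $Te^{C_2L^2}$, where $C_2$ does not depend on $C_1$. Fix $C_1$ so that $2^D\ge Q^2e^{C_2L^2}$. The cost is then at most $TM/Q^2\le n/Q^2$. By Markov's inequality, the actual reserve runs out with probability at most $1/Q$. The method stops if this happens.

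**Exposure.** A batch member is shown at most $L+\mathcal O(\ln L)$ times while it is sorted, and at most $L+7$ times as a reference. In each direction, the trees and ports add at most $18$ showings: one at level $0$ and $17$ on a positive level. A seed is shown at most $L+9$ times, and every other reserve segment at most three times. Thus the exposure is at most $2L+\mathcal O(\ln L)$ on every run.

**Undetermined pairs.** A uniformly random pair can be undetermined only if one of the following happens:

- It meets the reserve, with probability at most $4/Q$.
- It meets a batch that is not good, with probability at most $4/Q$.
- Its values differ by at most $(4H+4)/R$, with probability at most $(8H+8)/R$.
- A hub on its route fails, with probability at most $1/R$.
- The reserve runs out, with probability at most $1/Q$.

These probabilities sum to $\mathcal O(H/R)=\mathcal O(L^52^{-L})$. The sum is at most $\varepsilon$ for a suitable $L=\log_2(1/\varepsilon)+\mathcal O(\ln\ln(1/\varepsilon))$. For this choice, $QM\le\exp(C\ln^2(1/\varepsilon))$, and the exposure is at most $2\log_2(1/\varepsilon)+C\ln\ln(1/\varepsilon)$. ∎
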